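\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newcommand{\ain}{a_{\textrm{in}}}
\newcommand{\aout}{a_{\textrm{out}}}
\newcommand{\tb}{\tilde{b}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Consensus Thresholds for Discrete Opinions\\ under Social Media Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auletta, Coppola and Ferraioli studied agents with discrete opinions who respond to their neighbours and to the recommendations of a social media platform. For synchronous updates in a symmetric two-block model whose blocks start with opinions of opposite sign, they gave thresholds on the strength of the platform and on the homophily ratio that restrict which consensus can be reached.

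We give a short proof of this characterization. One invariance inequality and one estimate on the block farther from zero replace their five threshold lemmas and the comparisons among thresholds. The proof also enlarges the range in which homophily prevents consensus. Where their theorem says only that a non-extreme consensus is possible, we give explicit instances on sufficiently fine opinion grids.

Finally, the inequality applies to general networks and asynchronous updates, provided that every agent satisfies it and the two blocks start in the corresponding invariant ranges.
\end{abstract}

\section{Introduction}
A social media platform tends to show its users content close to what they already believe. This can work against the averaging of opinions that, in the classical model of DeGroot~\cite{degroot}, leads a network to agreement. It is therefore natural to ask how strong the platform must be to prevent a consensus.

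Auletta, Coppola and Ferraioli~\cite{acf} addressed this question for opinions on a finite grid in $[-1,1]$. Their main result~\cite[Theorem~1]{acf} concerns two symmetric communities that update synchronously and start far from $0$, on opposite sides. It lists four ranges for the strength of the platform, depending on the homophily ratio, and says which consensus is possible in each. Their Theorems~2 and~3 treat the other starting points of opposite sign.

The proof in~\cite{acf} distinguishes five kinds of transition between regions of the grid and computes a threshold for each of them (Lemmas~4--8 there). It then compares the thresholds (Lemma~9) and combines them case by case.

\paragraph*{Our Contribution}
We prove the three theorems together, without classifying transitions. The new opinion of a block is a rounded average, and this average is monotone in both current opinions. So, to show that a block never falls below a level $a$, it suffices to test the single state in which it is at $a$ and the other block is at $-1$. Testing two levels settles the first two ranges. In the fourth range a consensus could only be on $0$, and the block farther from $0$ cannot move there. Two of the five thresholds of~\cite{acf} are never used, and the fourth range becomes larger.

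For the third range, \cite{acf} states that a non-extreme consensus ``can be stable'' and gives no argument. This does not hold for all parameters in the range (Remark~\ref{rem:third}). We prove it as a statement of possibility, by instances that exist for every grid spacing $\delta\le 1/6$ under the recommendation rule of~\cite{acf}.

The same test can be applied to each agent separately. This gives sufficient conditions against consensus for general networks with two initially separated blocks, under any order of updates (Theorem~\ref{thm:general}). In~\cite{acf}, consensus in these settings is examined by simulation.

\paragraph*{Related Works}
Discrete counterparts of the models of DeGroot~\cite{degroot} and of Friedkin and Johnsen~\cite{fj} were studied in~\cite{cko,fgv}. The platform term and the reduction of two blocks to two agents come from the continuous model of Candogan, Immorlica, Light and Anunrojwong~\cite{cila}. AlMahmoud and Mallmann-Trenn~\cite{amt} extended that model to other recommendation functions.

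The closest work is~\cite{acf}, which contains the only earlier proof that we know. We keep its description of a best response as a rounded average. Its Lemmas~4 and~5 already substitute a worst-case state, one region of the grid at a time. Testing an invariant set at its corner is standard for monotone systems~\cite{hs}, and it is the idea behind the cohesive sets of Morris~\cite{morris}. Couthures et al.~\cite[Proposition~3]{cmvlg} use a confinement argument of the same kind for continuous opinions with saturated actions. What we add is the use of one such test across the jumps of the recommendation function, and a different argument for the fourth range.

\section{The Model}
We use the model of~\cite{acf}. Agents are the vertices of an undirected graph $G=(V,E,w)$ with positive weights. Their opinions lie in the grid $\Theta=\delta\mathbb{Z}\cap[-1,1]$, where $1/\delta\ge2$ is an integer. To an agent with opinion $x$ the platform recommends
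\[
s(x)=\begin{cases}-1&\text{if }x<-\lambda,\\ 0&\text{if }|x|\le\lambda,\\ 1&\text{if }x>\lambda.\end{cases}
\]
Note that $s$ is odd and nondecreasing. We allow any $\lambda\in\Theta$ with $0<\lambda<1$. The choice in~\cite{acf} is $\lambda=1/2$, rounded down to the grid if necessary, which does not change $s$ on $\Theta$. We call an opinion $x$ \emph{far} if $|x|>\lambda$, and \emph{non-extreme} if $x\notin\{-1,0,1\}$.

When agent $i$ updates, she adopts a \emph{best response}, that is, an opinion $z\in\Theta$ minimizing
\[
b\,(z-s(x_i))^2+\sum_{j\colon (i,j)\in E}w_{ij}(z-x_j)^2 .
\]
Here $b>0$ is the strength of the platform and the $x_j$ are the current opinions. A profile is a \emph{consensus} if all opinions are equal, and it is \emph{stable} if every agent's opinion is a best response. A consensus on $-1$, $0$ or $1$ is always stable, so the question is which consensus is reached from a given initial profile.

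\section{Synchronous Updates}
In this section all agents update at every step.

\subsection{Symmetric Two-Block Model}
The agents are split into blocks $L$ and $R$, with initial opinions $x_L^0$ and $x_R^0$. Each agent has total weight $\ain>0$ towards her own block and $\aout>0$ towards the other. Let $h=\ain/\aout$ be the homophily ratio and let $\tb=b/\aout$. Ties may be broken arbitrarily, provided that agents of one block with the same cost function make the same choice. This convention is implicit in~\cite[Lemma~1]{acf}.

The thresholds of~\cite{acf} that we need are, with their original numbering,
\[
\tau_1(h)=\frac{2+2\lambda+\delta-\delta h}{2-2\lambda-\delta},\qquad
\tau_2(h)=\frac2\delta-1-h,\qquad
\tau_4(h)=h-\frac2\delta-1 .
\]
We omit the argument $h$ when it is clear.

\subsubsection{Preliminary Results}
Let $W=\tb+h+1$. If one block holds opinion $x$ and the other holds $y$, then every agent of the first block has the cost function $\aout W(z-m(x,y))^2+\text{const}$, where
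\[
m(x,y)=\frac{\tb\,s(x)+hx+y}{W}.
\]
Hence each block has a single opinion at all times, and it moves to a grid point nearest to $m(x,y)$. In particular, for $a\in\Theta$,
\begin{equation}\label{eq:round}
\text{if } m(x,y)>a-\delta/2, \text{ then the new opinion of the block is at least } a .
\end{equation}
Since $s$ is odd, negating all opinions turns a run of the dynamics into another run.

\begin{lemma}\label{lem:level}
Let $a=\lambda+\delta$ and $\tb>\tau_1$, or let $a=0$ and $\tb>\tau_2$. Then a block with opinion at least $a$ keeps an opinion at least $a$ forever, and a block with opinion at most $-a$ keeps an opinion at most $-a$ forever.
\end{lemma}
\begin{proof}
The function $m$ is nondecreasing in both arguments, so $m(x,y)\ge m(a,-1)$ whenever $x\ge a$. By \eqref{eq:round} and symmetry, it suffices to check that $m(a,-1)>a-\delta/2$. Clearing denominators, this is
\begin{equation}\label{eq:level}
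2(1+a)+2\tb\,(a-s(a))<\delta(\tb+h+1).
\end{equation}
For $a=\lambda+\delta$ it reads $2+2\lambda+\delta-\delta h<(2-2\lambda-\delta)\tb$, which is $\tb>\tau_1$. For $a=0$ it reads $2<\delta(\tb+h+1)$, which is $\tb>\tau_2$.
\end{proof}

\subsubsection{Consensus Characterization}
\paragraph*{Divergent Initial Opinions}
The four parts of the next theorem correspond, in order, to the four ranges of~\cite[Theorem~1]{acf}.

\begin{theorem}\label{thm:main}
Consider synchronous updates in a symmetric two-block model with $\tb>0$ and $x_L^0\cdot x_R^0<0$.
\begin{enumerate}
\item[(i)] No consensus is reached if both initial opinions are far and $\tb>\tau_1$, or if at least one is far and $\tb>\max\{\tau_1,\tau_2\}$.
\item[(ii)] If $\tb>\tau_2$, then a consensus can be reached only on $0$.
\item[(iii)] The range $\max\{0,\tau_4\}<\tb\le\tau_2$ contains instances that converge to a stable non-extreme consensus. If $3\delta\le\lambda<1-2\delta$, there are such instances with two, with one, and with no far initial opinions.
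\item[(iv)] No consensus is reached if $\tb\le\tau_4$ or, more generally, if $\tau_2<\tb<h-3$.
\end{enumerate}
\end{theorem}
\begin{proof}
By symmetry, assume that $x_L^0<0<x_R^0$ and $|x_L^0|\le x_R^0$.

(i) By Lemma~\ref{lem:level}, we have $x_R^t\ge\lambda+\delta$ for all $t$. By the same lemma, $x_L^t\le-\lambda-\delta$ in the first case and $x_L^t\le0$ in the second.

(ii) By Lemma~\ref{lem:level}, we have $x_L^t\le0\le x_R^t$ for all $t$.

(iii) Take $h=1$ and $\tb\le\delta/2$. This is in the range, as $\tau_4<0$ and $\tau_2\ge2$. Whenever $x+y=2\delta$,
\[
|m(x,y)-\delta|=\frac{\tb\,|s(x)-\delta|}{\tb+2}<\tb\le\frac\delta2 ,
\]
so both blocks move to $\delta$ and then stay there. If $3\delta\le\lambda<1-2\delta$, the initial pairs $(-1+2\delta,\,1)$, $(-\lambda,\,\lambda+2\delta)$ and $(-\delta,\,3\delta)$ have sum $2\delta$ and contain two, one and no far opinions, respectively.

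(iv) If $0<\tb\le\tau_4$, then $\tau_2=-\tau_4-2<0$ and $\tb\le h-5$. So it suffices to treat $\tau_2<\tb<h-3$. By (ii), we only have to show that no state other than $(0,0)$ moves to $(0,0)$. In such a state, let $x$ be an opinion of largest absolute value and let $y$ be the other one. By symmetry we may take $x\ge\delta$. Since $s(x)\ge0$ and $y\ge-x$,
\[
m(x,y)\ge\frac{(h-1)\,x}{\tb+h+1}>\frac x2\ge\frac\delta2 ,
\]
where the strict inequality is $\tb<h-3$. By \eqref{eq:round}, this block does not move to $0$.
\end{proof}

\begin{remark}
Let $\tau_3=(2-\delta-(2\lambda+3\delta)h)/(2+\delta)$. The ranges and conclusions in~\cite[Theorems~1--3]{acf} are as follows.
\begin{center}
\begin{tabular}{lll}
Range & Consensus & Part of Theorem~\ref{thm:main}\\ \hline
$\tb>T$ & none & (i)\\
$\max\{0,\tau_2,\tau_3,\tau_4\}<\tb\le T$ & only on $0$ & (ii)\\
$\max\{0,\tau_4\}<\tb\le\max\{\tau_2,\tau_3\}$ & non-extreme is possible & (iii)\\
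$0<\tb\le\max\{0,\tau_4\}$ & none & (iv)
\end{tabular}
\end{center}
Here $T=\tau_1$ if both initial opinions are far, and $T=\max\{\tau_1,\tau_2\}$ if at least one is. If neither is, the first row is absent and the second range is $\tb>\max\{\tau_2,\tau_3\}$. In every case the row follows directly from the indicated part. For the value of $\lambda$ used in~\cite{acf}, the condition in (iii) holds for all $\delta\le1/6$.
\end{remark}

\begin{remark}
Part (iv) covers the endpoint $\tb=\tau_4$ however the blocks break ties. At this endpoint $m(\delta,-1)=\delta/2$, so a positive opinion may drop to $0$, and the argument of~\cite{acf}, which shows that signs are preserved, needs an assumption on ties. Moreover, the bound $h-3$ in (iv) cannot be increased. If $h\ge3$ and $\tb>h-3$, then $0<m(\delta,-\delta)<\delta/2$, so the state $(-\delta,\delta)$ moves to $(0,0)$.
\end{remark}

\paragraph*{Convergent Initial Opinions}
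For the remaining initial opinions, \cite[Theorem~4]{acf} states that a non-extreme consensus can be stable only if $\tb\le h+1$. The formula for $m$ gives this together with its converse.

\begin{proposition}\label{prop:stable}
In a symmetric two-block model, some non-extreme consensus is a stable profile if and only if $\tb\le h+1$.
\end{proposition}
\begin{proof}
A consensus on $x$ is stable exactly when $|m(x,x)-x|=\tb\,|s(x)-x|/W$ is at most $\delta/2$. The minimum of $|s(x)-x|$ over non-extreme $x$ is $\delta$, attained at $x=\delta$. Hence the condition is $2\tb\le W$.
\end{proof}

\begin{remark}\label{rem:third}
The third row of the table can only be a statement of possibility. For $\delta=1/6$, $\lambda=1/2$ and $h=1$ we have $\tau_1=18/5$, $\tau_2=10$ and $\tau_4<0$. So $\tb=5$ belongs to both the first and the third range of~\cite[Theorem~1]{acf}. For this value no non-extreme consensus is stable, by Proposition~\ref{prop:stable}.
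\end{remark}

\section{General Networks and Asynchronous Updates}
The test in Lemma~\ref{lem:level} does not need the agents of a block to be alike. Let $V=L\cup R$ be a partition of a weighted graph in which every agent $i$ has total weight $\ain(i)>0$ towards her own block and $\aout(i)>0$ towards the other. Set $h_i=\ain(i)/\aout(i)$ and $\tb_i=b/\aout(i)$. At each step an arbitrary set of agents updates, and each of them breaks ties as she likes. Call a profile \emph{$a$-separated} if all opinions in $R$ are at least $a$ and all opinions in $L$ are at most $-a$.

\begin{theorem}\label{thm:general}
In this setting, an $a$-separated profile remains $a$-separated forever in each of the following cases:
\begin{enumerate}
\item[(i)] $a=\lambda+\delta$ and $\tb_i>\tau_1(h_i)$ for every $i$;
\item[(ii)] $a=0$ and $\tb_i>\tau_2(h_i)$ for every $i$;
\item[(iii)] $a=\delta$ and $\tb_i<\tau_4(h_i)$ for every $i$.
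\end{enumerate}
Hence, from such a profile, no consensus is reached in cases (i) and (iii), and only a consensus on $0$ can be reached in case (ii).
\end{theorem}
\begin{proof}
In each case the hypothesis is \eqref{eq:level} with $\tb_i$ and $h_i$ in place of $\tb$ and $h$. We checked this above for (i) and (ii). For $a=\delta$ we have $s(a)=0$, and \eqref{eq:level} reads $2+\delta+\delta\tb<\delta h$, which is $\tb<\tau_4$.

Suppose that $i\in R$ updates in an $a$-separated profile. Let $u\ge a$ and $v\ge-1$ be the weighted averages of the opinions of her neighbours in $R$ and in $L$. She moves to a grid point nearest to
\[
\frac{\tb_i\,s(x_i)+h_iu+v}{\tb_i+h_i+1}\ \ge\ \frac{\tb_i\,s(a)+h_ia-1}{\tb_i+h_i+1}\ >\ a-\frac\delta2 .
\]
So her opinion stays at least $a$. The argument for $L$ is symmetric.
\end{proof}

\section{Conclusions}
The impossibility statements of~\cite{acf} for the symmetric two-block model follow from the monotonicity of the update and from one estimate on the block farther from $0$. Two questions remain. We have not determined exactly which instances in the third range reach a non-extreme consensus. Also, Theorem~\ref{thm:general} imposes a condition on every agent, whereas the simulations in~\cite{acf} use averaged parameters. It would be interesting to know whether similar conclusions hold for most agents when a small fraction of them violate the condition.

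\end{document}
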